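\documentclass{amsart}

\usepackage{amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EB}{\mathbb{E}_B}
\newcommand{\err}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Heat flow from bi-stochastic attention on finitely many tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Does a deep stack of bi-stochastic self-attention layers, acting on finitely
many tokens, simulate the heat equation? This limit was proposed by Sander,
Ablin, Blondel, and Peyr\'e, who computed the velocity field at a fixed smooth
density. We answer the question for $N$ tokens in $\R^d$, bandwidth $\eps$, and
residual steps of size at most $c/\log N$, including the limit of infinite depth.
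For tokens sampled from any density with finite second moment, the heat equation
emerges if and only if $N\eps^{d/2} \to \infty$. For arbitrary tokens with a
bounded moment, subject to a small random perturbation, we determine the
worst-case rate of convergence up to a logarithmic factor. A central limit
theorem at fixed bandwidth follows. The proof compares the volume expansion of a
layer with the trace of its attention matrix.
\end{abstract}
\maketitle

\section{Introduction} \label{intro}
\subsection{Introduction}

Deep self-attention networks are often studied as systems of interacting
particles, with tokens as particles and depth as time, see
\cite{CACP,GLPR,SABP}. This paper concerns networks whose attention matrices are
bi-stochastic. Let $X = (x_1,\ldots,x_N) \in (\R^d)^N$ be a list of tokens, and
let $\eps > 0$. By a theorem of Sinkhorn \cite{Sinkhorn}, there are unique
positive numbers $a_1,\ldots,a_N$ such that the symmetric matrix $B = B(X)$ with
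entries
$$
B_{ij} = a_i a_j e^{-|x_i - x_j|^2/(2\eps)} \quad \text{satisfies} \quad
\sum_j B_{ij} = 1 \quad \text{for all } i.
$$
Normalizing the dot-product kernel $e^{\langle x_i,x_j \rangle/\eps}$ gives the
same matrix. A layer with step $h > 0$ is the map $F$ defined by
\begin{equation} \label{layer}
F(X)_i = x_i + h v_i, \quad \text{where} \quad v_i = x_i - \sum_j B_{ij} x_j.
\end{equation}
If each layer is assigned the duration $h\eps$, then as $h \to 0$ we obtain the
differential equation $\dot{x}_i = v_i/\eps$. This is the rescaled Sinkformer of
Sander, Ablin, Blondel, and Peyr\'e \cite{SABP}, who argued that the distribution
of the tokens should solve the heat equation when $N$ is large and $\eps$ is
small.

Their argument identifies the limiting velocity at one fixed smooth density. As
Agarwal, Harchaoui, Mulcahy, and Pal \cite{AHMP} point out, it does not
establish convergence of the dynamics. Indeed, many inputs do not diffuse: equal
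tokens remain equal, and tokens in a hyperplane remain in that hyperplane. One
has to show that a typical input avoids all such degenerate behavior over a
number of layers that tends to infinity. To our knowledge, this has remained open
for finitely many tokens, even when they are sampled from a Gaussian.

In Section \ref{mainresults} we state our two main results: Theorem \ref{thm1}
bounds the error outside an exponentially small set of inputs, and Theorem
\ref{thm2} bounds the error from below for every input. They are proved in
Sections \ref{proofthm1} and \ref{proofthm2}. In Section \ref{proofsharp} we show
that the rate is sharp up to a logarithmic factor.

\section{Main Results} \label{mainresults}
\subsection{Upper bound}
Fix $q \ge 2$ and $R \ge 1$, and consider inputs in the set
$$
\Omega := \left\{ X \in (\R^d)^N : \frac{1}{N} \sum_i |x_i|^q \le R^q \right\}.
$$
The letters $c$ and $C$ denote positive constants that depend only on $d$, $q$,
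and $R$. We assume that
$$
N \ge 2, \quad 0 < \eps \le \frac12, \quad \text{and} \quad
0 < h \le \frac{h_0}{\log N},
$$
where $h_0 > 0$ is a sufficiently small constant that depends only on $d$. Let
$t_k = kh\eps$ and $L = \lfloor 1/(h\eps) \rfloor$, so that
$1/2 \le t_L \le 1$. Other time horizons reduce to this one by a dilation of
$\R^d$. Let $\mu_k$ be the empirical measure of the tokens $F^k(X)$, and let
$\gamma_t$ be the centered Gaussian density with covariance $tI$. Then
$\mu_0 * \gamma_t$ solves $\partial_t \rho = \frac12 \Delta \rho$. We define
$$
\err(X) := \max_{0 \le k \le L} W_2^2(\mu_k, \mu_0 * \gamma_{t_k})
\quad \text{and} \quad n := N \eps^{d/2},
$$
where $W_2$ is the quadratic Wasserstein distance. Informally, $n$ is the number
of tokens within reach of the kernel when the tokens fill a region of unit size.

\begin{theorem} \label{thm1}
For every $s \ge 0$, the estimate
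$$
\err(X) \le C \left( \eps s + \eps \log(1/\eps) + n^{-q/(d+q)} \right)
$$
holds for all $X \in \Omega$ outside a set of Lebesgue measure at most $e^{-Ns}$.
\end{theorem}

\noindent For example, any input can be moved out of the exceptional set by a
small random perturbation.

\begin{corollary} \label{cor1}
Let $Y \in \Omega$ and $0 < \sigma \le \eps$. Suppose that the tokens $x_i$ are
independent, and that $x_i$ is uniform in the ball of radius $\sigma$ around
$y_i$. Then with probability at least $1 - e^{-N}$
$$
\err(X) \le C \left( \eps \log(1/\sigma) + n^{-q/(d+q)} \right).
$$
\end{corollary}

\noindent The points $y_i$ may coincide or lie on a submanifold. The
perturbation is applied only once, to the input, and it may be much smaller than
any power of $\eps$. Neither term can be improved by more than a logarithmic
factor.

\begin{proposition} \label{sharp}
Suppose that $\eps \le c$, $n \ge 1$, and $0 < \sigma \le \eps$. There exists
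$Y \in \Omega$ such that every $X$ with $\max_i |x_i - y_i| \le \sigma$ satisfies
$$
\err(X) \ge c \left( \min\{1, \eps \log(1/\sigma)\} +
\frac{n^{-q/(d+q)}}{\log^q(1/\eps)} \right).
$$
\end{proposition}

\subsection{Connection to earlier work}
The closest work is \cite{AHMP}, where \eqref{layer} is studied with $h = 1$ and
with a density in place of the tokens. Convergence to the heat flow is proved
there under conditions that control the error uniformly along the iteration, and
the particle system is simulated. Our results need no such conditions, but they
do need a small step, which makes $F$ injective. We do not settle the case
$h = 1$.

Other deterministic particle methods for diffusion compute a velocity from a
smoothed density \cite{LionsMasGallic,CCP}. Quantitative limits for a velocity of
this kind are proved in \cite{ABPR}, and an implicit particle scheme is shown to
converge in \cite{DGW} under the scaling that we write as $n \to \infty$. These
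dynamics are different from \eqref{layer}.

Our proof controls a time average through the divergence of the $N$-particle
vector field. Banerjee, Balasubramanian, and Ghosal \cite{BBG} used this idea, in
the form of a joint relative entropy, for Stein variational gradient descent. In
our setting the divergence involves the implicitly defined numbers $a_i$. The
main point is that it dominates, up to a multiple of $\tr B$, a nonnegative
quantity that controls the error in the heat equation.

\subsection{Lower bound}
When $n$ is bounded, no choice of input follows the heat equation.

\begin{theorem} \label{thm2}
For every $X \in \Omega$
$$
W_2^2(\mu_L, \mu_0 * \gamma_{t_L}) \ge \exp\left( -C (1+n)^{2/d} \right).
$$
\end{theorem}

\noindent For example, for independent tokens the two theorems identify exactly
how many tokens are needed. The density is not assumed to be smooth, bounded, or
of finite entropy.

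\begin{corollary} \label{cor2}
Let the tokens be independent samples from a probability density $\rho$ with
finite second moment. Suppose that $N \to \infty$ and $\eps \to 0$. Then
$$
\max_{0 \le k \le L} W_2(\mu_k, \rho * \gamma_{t_k}) \to 0 \quad
\text{in probability if and only if} \quad N \eps^{d/2} \to \infty.
$$
\end{corollary}

\noindent By a dilation, we can also keep the bandwidth fixed and let the depth
grow.

\begin{corollary} \label{cor3}
Let the tokens be independent samples from a bounded density with finite second
moment. Apply $k$ layers of bandwidth $1$, and suppose that $N \to \infty$ and
$t = kh \to \infty$. Then the empirical measure of $F^k(X)/\sqrt{t}$ converges to
$\gamma_1$ in $W_2$, in probability, if and only if $t = o(N^{2/d})$.
\end{corollary}

\begin{remark}
The constants do not depend on $h$. For fixed $N$ and $\eps$, the vector field
$X \mapsto (v_i/\eps)_i$ is smooth and globally Lipschitz by Proposition
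\ref{jacobian} below, so its Euler scheme converges as $h \to 0$. Hence both
theorems also hold for the equation $\dot{x}_i = v_i/\eps$ on $[0,1]$. The bound
on the exceptional set passes to the limit by Fatou's lemma.
\end{remark}

\section{Proof of Theorem \ref{thm1}} \label{proofthm1}

\subsection{Notation} \label{notation1}
For an array $f_{ij}$, write $\EB f = N^{-1} \sum_{i,j} B_{ij} f_{ij}$. Let
$$
z_{ij} = \frac{x_i - x_j}{\sqrt{\eps}}, \quad m_{ij} = \frac{x_i + x_j}{2},
\quad \text{and} \quad \Sigma_i = \sum_j B_{ij} z_{ij} z_{ij}^\top.
$$
The proof compares the two quantities
$$
\delta := d - \EB |z|^2 \quad \text{and} \quad
\theta := \frac{\tr B}{N} = \frac{1}{N} \sum_i a_i^2.
$$
We call $\delta$ the defect, and write $\delta_k$ and $\theta_k$ for the values
at $F^k(X)$. For matrices, $\|\cdot\|$ is the Frobenius norm, $P:Q$ is the
associated inner product, and $\preceq$ is the order of quadratic forms. Since
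$B$ is symmetric and stochastic, any vectors $f_i \in \R^d$ satisfy
\begin{equation} \label{parts}
\sum_i \langle f_i, v_i \rangle =
\frac12 \sum_{i,j} B_{ij} \langle f_i - f_j, x_i - x_j \rangle.
\end{equation}
Up to and including Proposition \ref{jacobian}, the constants $C$ depend only on
$d$.

\subsection{Smoothness of the normalization}
The Gaussian kernel is positive semi-definite and $B$ is stochastic, so
$0 \preceq B \preceq I$. The derivative of the row sums of $B$ with respect to
$(\log a_i)_i$ is the invertible matrix $I + B$. By the implicit function
theorem, $a$, $B$, and $F$ are smooth functions on all of $(\R^d)^N$.

\subsection{Useful Lemmas}
We begin with elementary bounds. The logarithmic bound in (b) has an analogue for
row-stochastic attention in \cite{KPM}.

\begin{lemma} \label{basic}
For every $X$ the following hold.
\begin{enumerate}
\item[(a)] $B_{ij} \le \frac12 (a_i^2 + a_j^2) e^{-|z_{ij}|^2/2} \le
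e^{-|z_{ij}|^2/2}$.
\item[(b)] $|v_i|^2/\eps \le \tr \Sigma_i \le 2 \log N$. In particular,
$h|v_i| \le 1$.
\item[(c)] $\sum_{i : x_i \in Q} a_i^2 \le e^{d/2}$ for every cube $Q$ of side
$\sqrt{\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds since $a_i^2 = B_{ii} \le 1$. It implies
$\tr \Sigma_i \le 2 \sum_j B_{ij} \log(1/B_{ij}) \le 2 \log N$. The first
inequality in (b) is Jensen's inequality. For (c), let $i$ maximize $a_i$ among
the tokens in $Q$. Then
$1 \ge \sum_{x_j \in Q} B_{ij} \ge e^{-d/2} \sum_{x_j \in Q} a_j^2$.
\end{proof}

\noindent Next we show that the defect is a Dirichlet energy. Define
$$
g(y) = \left( \frac{2}{\pi \eps} \right)^{d/4} e^{-|y|^2/\eps}
\quad \text{and} \quad
u(y) = \frac{1}{\sqrt{N}} \sum_i a_i g(y - x_i).
$$
The function $u$ realizes in $L^2(\R^d)$ the Hilbert space embedding of the
Sinkhorn scaling used in \cite{Feydy,Lavenant}.

\begin{lemma} \label{root}
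We have $\int u^2 = 1$ and
\begin{equation} \label{stress}
\EB \left[ (I - z z^\top) \gamma_{\eps/4}(y - m) \right] =
\eps \nabla u(y) \nabla u(y)^\top - \frac{\eps}{4} \nabla^2 (u^2)(y).
\end{equation}
In particular, $\delta = \eps \int |\nabla u|^2 \ge 0$. Moreover, for each
$p \ge 1$, the moment $\EB |z|^p$ is bounded by a constant depending only on $d$
and $p$.
\end{lemma}

\begin{proof}
Completing the square gives
\begin{equation} \label{product}
g(y - x_i) g(y - x_j) = e^{-|z_{ij}|^2/2} \gamma_{\eps/4}(y - m_{ij}).
\end{equation}
Thus $u(y)^2 = \EB \gamma_{\eps/4}(y - m)$, which has integral $1$. Put
$w = y - m_{ij}$, so that $y - x_i = w - \sqrt{\eps} z_{ij}/2$ and
$y - x_j = w + \sqrt{\eps} z_{ij}/2$. Using $\nabla g(y) = -2y g(y)/\eps$ and
symmetrizing in $i$ and $j$, we obtain
$$
\eps \nabla u \nabla u^\top =
\EB \left[ \left( \frac{4}{\eps} w w^\top - z z^\top \right)
\gamma_{\eps/4}(w) \right],
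\quad \text{while} \quad
\frac{\eps}{4} \nabla^2 (u^2) =
\EB \left[ \left( \frac{4}{\eps} w w^\top - I \right) \gamma_{\eps/4}(w) \right].
$$
Subtracting gives \eqref{stress}, and integrating its trace gives the formula for
$\delta$. Finally, by \eqref{product} and the Cauchy-Schwarz inequality, for
every $\xi \in \R^d$
$$
\EB e^{\langle \xi, z \rangle} = e^{|\xi|^2/2} \int u(y) u(y - \sqrt{\eps} \xi)
\, dy \le e^{|\xi|^2/2},
$$
which bounds the moments.
\end{proof}

\noindent The defect also controls the first two moments of the individual rows
of $B$.

\begin{lemma} \label{rows}
We have
$$
\frac{1}{N} \sum_i |v_i|^2 \le C \eps \delta \quad \text{and} \quad
\frac{1}{N} \sum_i \|\Sigma_i - I\|^2 \le C \delta.
$$
\end{lemma}

\begin{proof}
By a dilation we may take $\eps = 1$ in this proof. Let
$D(x) = \sum_j a_j e^{-|x - x_j|^2/2}$. Differentiating gives
$$
a_i \nabla D(x_i) = -v_i \quad \text{and} \quad
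a_i \nabla^2 D(x_i) = \Sigma_i - I;
$$
the first identity is the formula of Marshall and Coifman \cite{MarshallCoifman}
for the logarithmic derivative of a bi-stochastic normalization. By
\eqref{product}, $D = \sqrt{N} g * u$. Hence each first or second partial
derivative of $D$ has the form $\sqrt{N} \chi * \partial_l u$, where $\chi$ is
$g$ or a first partial derivative of $g$. Summing Lemma \ref{basic}(c) over unit
cubes shows that $\sum_i a_i^2 |\chi(x_i - y)| \le C$ for all $y$. Therefore, by
the Cauchy-Schwarz inequality,
$$
\sum_i a_i^2 |\chi * \partial_l u(x_i)|^2 \le
\|\chi\|_{L^1} \int |\partial_l u(y)|^2 \sum_i a_i^2 |\chi(x_i - y)| \, dy
\le C \delta,
$$
which proves both estimates.
\end{proof}

\noindent The last lemma compares $W_2$ with the Zolotarev distance of order two.
The comparison is due to Rio \cite{Rio} for $d = 1$, and to Bo{\l}botowski and
Bouchitt\'e \cite{BB} in general. We include a short proof.

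\begin{lemma} \label{zolotarev}
If $\mu$ and $\nu$ are probability measures with finite second moments, then
there is a function $\psi$ with $2$-Lipschitz gradient such that
$W_2^2(\mu,\nu) \le 2 \int \psi \, d(\nu - \mu)$.
\end{lemma}

\begin{proof}
An optimal coupling of $\mu$ and $\nu$ is concentrated on pairs $(x,y)$ with
$y \in \partial \varphi(x)$, for a proper lower semi-continuous convex function
$\varphi$, see \cite[Chapter 2]{Villani}. The Moreau envelope
$\varphi_1(p) = \min_x (\varphi(x) + |p-x|^2/2)$ is convex, has $1$-Lipschitz
gradient, and satisfies $\nabla \varphi_1(x+y) = y$ on these pairs. Thus
$\psi(m) = \varphi_1(2m) - |m|^2$ satisfies
$-2I \preceq \nabla^2 \psi \preceq 2I$ almost everywhere, and
$\nabla \psi((x+y)/2) = y - x$. Expanding at the midpoint gives
$\psi(y) - \psi(x) \ge |y-x|^2/2$, and we integrate against the coupling.
\end{proof}

\subsection{Intermediate results}
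The proof of Theorem \ref{thm1} rests on four propositions. The first two bound
the error by the accumulated defect. The third shows that a layer expands volume
when its defect is large compared with $\theta$, and the fourth shows that
$\theta$ is small and that the available volume is limited.

\begin{proposition} \label{onestep}
If $\phi \in C^4(\R^d)$ has bounded second and fourth derivatives, then
$$
\left| \int \phi \, d\mu_{k+1} -
\int \left( \phi + \frac{h\eps}{2} \Delta \phi \right) d\mu_k \right|
\le C h \eps \left( \delta_k \|\nabla^2 \phi\|_\infty +
\eps \|\nabla^4 \phi\|_\infty \right).
$$
\end{proposition}

\begin{proof}
We may take $k = 0$. Write $M_2 = \|\nabla^2 \phi\|_\infty$ and
$M_4 = \|\nabla^4 \phi\|_\infty$. By Taylor's theorem and Lemma \ref{rows},
$$
\int \phi \, d(\mu_1 - \mu_0) =
\frac{h}{N} \sum_i \langle \nabla \phi(x_i), v_i \rangle +
O(h^2 \eps \delta M_2).
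$$
We apply \eqref{parts} and expand at the midpoints $m_{ij}$. The terms with third
derivatives cancel, and $\EB |z|^4 \le C$, so
$$
\frac{1}{N} \sum_i \langle \nabla \phi(x_i), v_i \rangle =
\frac{\eps}{2} \EB \left[ \nabla^2 \phi(m) : z z^\top \right] + O(\eps^2 M_4).
$$
In the same way,
$$
\int \Delta \phi \, d\mu_0 = \frac{1}{N} \sum_{i,j} B_{ij}
\frac{\Delta \phi(x_i) + \Delta \phi(x_j)}{2} = \EB \Delta \phi(m) + O(\eps M_4).
$$
It remains to bound $\EB[\nabla^2 \phi(m) : (I - z z^\top)]$. Replacing
$\nabla^2 \phi$ by $\gamma_{\eps/4} * \nabla^2 \phi$ changes this quantity by
$O(\eps M_4)$. By \eqref{stress} and integration by parts, the result of the
replacement is
$$
\eps \int \nabla^2 \phi : \nabla u \nabla u^\top -
\frac{\eps}{4} \int u^2 \Delta^2 \phi = O(\delta M_2 + \eps M_4),
$$
which completes the proof.
\end{proof}

\begin{proposition} \label{deterministic}
For every $X$
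$$
\err(X) \le C \left( \eps \log(1/\eps) + h \eps \sum_{k < L} \delta_k \right).
$$
\end{proposition}

\begin{proof}
Fix $k \le L$, and let $\psi$ be given by Lemma \ref{zolotarev} for the measures
$\mu_k$ and $\mu_0 * \gamma_{t_k}$. For $0 \le j \le k$ put
$\phi_j = \psi * \gamma_{t_k - t_j + \eps}$. Then
$$
\|\nabla^2 \phi_j\|_\infty \le C, \quad
\|\nabla^4 \phi_j\|_\infty \le \frac{C}{t_k - t_j + \eps},
$$
and, for $j < k$,
$$
\phi_j = \phi_{j+1} + \frac{h\eps}{2} \Delta \phi_{j+1} +
O\left( h^2 \eps^2 \|\nabla^4 \phi_{j+1}\|_\infty \right).
$$
Applying Proposition \ref{onestep} to $\phi_{j+1}$ at layer $j$ and summing gives
$$
\left| \int \phi_k \, d\mu_k - \int \phi_0 \, d\mu_0 \right| \le
C h \eps \sum_{j < k} \delta_j + C h \eps \sum_{l < k} \frac{1}{1 + lh}.
$$
Since $kh \le 1/\eps$, the last term is at most $C \eps \log(1/\eps)$. Since
$|\psi * \gamma_\eps - \psi| \le C \eps$, the left hand side differs from
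$|\int \psi \, d(\mu_k - \mu_0 * \gamma_{t_k})|$ by at most $C \eps$. The claim
follows from the choice of $\psi$.
\end{proof}

\begin{proposition} \label{jacobian}
The Jacobian matrix $DF$ is symmetric and satisfies
$\frac12 I \preceq DF \preceq (1+h) I$. In particular, $F$ is injective.
Moreover,
$$
\log \det DF \ge hN \left( \frac{\delta}{2} - (d+1) \theta \right).
$$
\end{proposition}

\begin{proof}
Let a dot denote the derivative in a direction $w \in (\R^d)^N$, and put
$\alpha_i = \log a_i$. Then
$$
\dot{B}_{ij} = -\frac{1}{\sqrt{\eps}} B_{ij} \omega^\perp_{ij},
\quad \text{where} \quad
\omega_{ij} = \langle z_{ij}, w_i - w_j \rangle
\quad \text{and} \quad
\omega^\perp_{ij} = \omega_{ij} - \sqrt{\eps} (\dot{\alpha}_i + \dot{\alpha}_j).
$$
The rows and columns of $\dot{B}$ sum to zero. Summing all of its entries and
using \eqref{parts} gives
$\eps \sum_i \dot{\alpha}_i = \sum_i \langle v_i, w_i \rangle$. Hence $(v_i)_i$
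is the gradient of $\eps \sum_i \alpha_i$, and $DF$ is symmetric.

Write $DF = I + h(I - H)$, where $H$ is the derivative of $X \mapsto B(X)X$.
Using the vanishing row sums and then the symmetry of $\dot{B}$, we have
$$
\sum_{i,j} \dot{B}_{ij} \langle w_i, x_j \rangle =
-\frac{\sqrt{\eps}}{2} \sum_{i,j} \dot{B}_{ij} \omega_{ij} =
\frac12 \sum_{i,j} B_{ij} \omega^\perp_{ij} \omega_{ij}.
$$
The vanishing row and column sums also say that $\omega^\perp$ is orthogonal,
with respect to the weights $B_{ij}$, to every array of the form $f_i + f_j$.
Thus $\omega^\perp$ is an orthogonal projection of $\omega$, and
$$
\langle w, Hw \rangle = \sum_{i,j} B_{ij} \langle w_i, w_j \rangle +
\frac12 \sum_{i,j} B_{ij} (\omega^\perp_{ij})^2.
$$
It follows that $0 \preceq H \preceq H_0$, where $H_0$ is the symmetric matrix
obtained by replacing $\omega^\perp$ with $\omega$ in this quadratic form.
Expanding $\omega_{ij}^2$ gives
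\begin{equation} \label{hzero}
\langle w, H_0 w \rangle = \sum_i \langle w_i, \Sigma_i w_i \rangle +
\sum_{i,j} B_{ij} \langle w_i, (I - z_{ij} z_{ij}^\top) w_j \rangle.
\end{equation}
Since $\omega_{ij}^2/2 \le \langle z_{ij}, w_i \rangle^2 +
\langle z_{ij}, w_j \rangle^2$, Lemma \ref{basic}(b) gives
$H_0 \preceq (1 + 4 \log N) I$. If $h_0 \le 1/8$, then
$$
\tfrac12 I \preceq I + h(I - H_0) \preceq DF \preceq (1+h) I.
$$
In particular, $F$ is strictly monotone, and hence injective.

Next, \eqref{hzero} gives $\tr (I - H_0) = N(\delta - d\theta)$. By Lemma
\ref{basic}(a), we have $B_{ij} \|I - z_{ij} z_{ij}^\top\|^2 \le
C (a_i^2 + a_j^2)$. Together with Lemma \ref{rows}, this yields
$$
\|I - H_0\|^2 \le 2 \sum_i \|\Sigma_i - I\|^2 +
2 \sum_{i,j} B_{ij}^2 \|I - z_{ij} z_{ij}^\top\|^2 \le C N (\delta + \theta).
$$
Finally, $\log(1+r) \ge r - r^2$ for $r \ge -1/2$, so
$$
\log \det DF \ge \log \det (I + h(I - H_0)) \ge
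hN(\delta - d\theta) - C h^2 N (\delta + \theta).
$$
This implies the claim when $h_0$ is small enough.
\end{proof}

\begin{proposition} \label{moments}
If $X \in \Omega$ and $k \le L$, then
$$
\int |x|^q \, d\mu_k \le C \quad \text{and} \quad \theta_k \le C n^{-q/(d+q)}.
$$
\end{proposition}

\begin{proof}
Let $\phi(x) = (1 + |x|^2)^{q/2}$ and $\eta(x) = (1 + |x|^2)^{q/2 - 1}$, so that
$\|\nabla^2 \phi\| \le C \eta$. On any segment, $\eta$ is largest at an endpoint.
Hence \eqref{parts} gives
$\sum_i \langle \nabla \phi(x_i), v_i \rangle \le
C \eps \sum_i \eta(x_i) \tr \Sigma_i$. By Taylor's theorem and Lemma
\ref{basic}(b),
$$
\int \phi \, d(\mu_1 - \mu_0) \le
\frac{C h \eps}{N} \sum_i \eta(x_i) \tr \Sigma_i.
$$
Now $\eta(x) r \le \phi(x) + r^{q/2}$ for $r \ge 0$, and
$N^{-1} \sum_i (\tr \Sigma_i)^{q/2} \le \EB |z|^q \le C$. Since $\phi \ge 1$, each
layer multiplies the integral of $\phi$ by at most $1 + C h \eps$. This proves
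the first estimate.

For the second, we may assume that $n \ge 1$, since $\theta_k \le 1$. Let
$r = n^{1/(d+q)}$. The ball of radius $r$ around the origin is covered by
$C r^d \eps^{-d/2}$ cubes of side $\sqrt{\eps}$, and at most $C N r^{-q}$ tokens
lie outside it. By Lemma \ref{basic}(c) and $a_i \le 1$, we conclude that
$\theta_k \le C (r^d/n + r^{-q})$, which is the desired bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of Theorem \ref{thm1}]
For $\Lambda > 0$, let $E$ be the set of $X \in \Omega$ such that
$h \sum_{k<L} \delta_k > \Lambda$. By Propositions \ref{jacobian} and
\ref{moments}, the map $F^L$ is injective, and on $E$
$$
\log \det D(F^L) \ge N \left( \frac{\Lambda}{2} -
\frac{C}{\eps} n^{-q/(d+q)} \right).
$$
By Proposition \ref{moments}, the image $F^L(E)$ lies in the ball
$\{|X|^2 \le CN\}$ of $\R^{Nd}$. The volume of this ball is at most
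$\int e^{CN - |X|^2} dX = e^{CN} \pi^{Nd/2}$. The change of variables formula
therefore gives
$$
|E| \le \exp \left( N \left( C + \frac{C}{\eps} n^{-q/(d+q)} -
\frac{\Lambda}{2} \right) \right).
$$
Choosing $\Lambda = 2(s + C + C \eps^{-1} n^{-q/(d+q)})$ makes
$|E| \le e^{-Ns}$. On $\Omega \setminus E$, Proposition \ref{deterministic} gives
$\err(X) \le C(\eps \log(1/\eps) + \eps \Lambda)$, which completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor1}}
\begin{proof}[Proof of Corollary \ref{cor1}]
The input $X$ lies in $\Omega$ once $R$ is replaced by $R+1$, and its density is
at most $(C \sigma^{-d})^N$. Apply Theorem \ref{thm1} with $s$ equal to a
sufficiently large multiple of $\log(1/\sigma)$, and use $\sigma \le \eps$.
\end{proof}

\section{Proof of Theorem \ref{thm2}} \label{proofthm2}

\subsection{Notation}
We keep the notation of Section \ref{notation1}. We must rule out that the tokens
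keep their defect small by crowding into a small part of space. Our argument is a
discrete version of the Aleksandrov-Krylov estimate for the occupation measure of
a diffusion, see \cite{Krylov}.

Fix distinct points $p_1,\ldots,p_N$ of $N^{-1/d} \mathbb{Z}^d \cap [0,1]^d$, and
define
$$
\Psi(X) := \max_{\pi} \frac{1}{N} \sum_i \langle x_i, p_{\pi(i)} \rangle,
$$
where the maximum is over permutations. Let $T_i = p_{\pi(i)}$ for a maximizer
$\pi$. The pairs $(x_i,T_i)$ are cyclically monotone, so by Rockafellar's theorem
\cite[Chapter 2]{Villani} there is a convex function $\varphi$ with
$T_i \in \partial \varphi(x_i)$ for all $i$. Define
$$
\beta_{ij} := \varphi(x_j) - \varphi(x_i) - \langle T_i, x_j - x_i \rangle \ge 0.
$$
Since $B$ is bi-stochastic, $\EB \beta = N^{-1} \sum_i \langle T_i, v_i \rangle$.
Using the same permutation for $F(X)$, we obtain
\begin{equation} \label{growth}
\Psi(F(X)) \ge \Psi(X) + h \EB \beta.
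\end{equation}

\subsection{Intermediate results}
We show first that a large trace forces a positive defect, and then that slow
growth of $\Psi$ does the same.

\begin{proposition} \label{fejer}
For every $M > 0$
$$
\theta \le (2\pi)^{d/2} M^{-d} \left( 2 + e^{dM^2/2} \delta \right).
$$
\end{proposition}

\begin{proof}
Let $S(\xi) = N^{-1} | \sum_j a_j e^{\mathrm{i} \langle \xi, x_j \rangle /
\sqrt{\eps}} |^2$. Expanding the square gives
$$
\int S \gamma_1 = 1 \quad \text{and} \quad
\int |\xi|^2 S \gamma_1 = \EB (d - |z|^2) = \delta.
$$
The probability density $f(\xi) = M^{-d} \prod_l (1 - |\xi_l|/M)_+$ has a
nonnegative characteristic function $\hat{f}$. Hence
$$
\theta \le \frac{1}{N} \sum_{i,j} a_i a_j \hat{f}(z_{ij}) = \int S f \le
M^{-d} \int_{[-M,M]^d} S.
$$
On $[-M,M]^d$ we have
$1 \le (2\pi)^{d/2} (2 + e^{dM^2/2} |\xi|^2) \gamma_1(\xi)$, as is seen by
treating $|\xi| \le 1$ and $|\xi| > 1$ separately. The claim follows.
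\end{proof}

\begin{proposition} \label{slow}
Suppose that $\EB \beta \le C_0 \eps$. Then $\delta \ge \exp(-C(1+n)^{2/d})$,
where $C$ depends only on $d$ and $C_0$.
\end{proposition}

\begin{proof}
We may assume that $\delta$ is smaller than a constant of our choice. By Lemma
\ref{root}, there is a constant $C_1$ such that $\EB |z|^4 \le C_1/40$. Put
$\kappa = (8 C_1)^{-1/2}/3$, and call an index $i$ good if
$$
\sum_j B_{ij} \beta_{ij} \le 40 C_0 \eps, \quad
\sum_j B_{ij} |z_{ij}|^4 \le C_1, \quad
\Sigma_i \succeq \tfrac12 I, \quad \text{and} \quad
|v_i| \le \kappa \sqrt{\eps}.
$$
By Markov's inequality and Lemma \ref{rows}, at least $9N/10$ indices are good
when $\delta$ is small enough.

Let $i$ be good and let $e$ be a unit vector. Consider the random variable
$Z = \langle e, z_{ji} \rangle$, where $j$ is chosen with probability $B_{ij}$.
By H\"older's inequality,
$\mathbb{E}|Z| \ge (\mathbb{E} Z^2)^{3/2} (\mathbb{E} Z^4)^{-1/2} \ge 3 \kappa$.
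Since $|\mathbb{E} Z| \le \kappa$, it follows that $\mathbb{E} Z_+ \ge \kappa$.
Now suppose that $l \ne i$ and $|x_l - x_i| \le \kappa \sqrt{\eps}/2$, and take
$e$ in the direction of $T_l - T_i$. The identity
$$
\beta_{ij} = \beta_{il} + \beta_{lj} + \langle T_l - T_i, x_j - x_l \rangle
$$
and the nonnegativity of $\beta$ give
$\beta_{ij} \ge |T_l - T_i| \langle e, x_j - x_l \rangle_+$. Averaging over $j$
yields
$$
40 C_0 \eps \ge |T_l - T_i| \left( \sqrt{\eps} \, \mathbb{E} Z_+ - |x_l - x_i|
\right) \ge \frac{\kappa \sqrt{\eps}}{2} |T_l - T_i|.
$$
Thus $|T_l - T_i| \le C \sqrt{\eps}$. The points $T_l$ are distinct points of a
grid of spacing $N^{-1/d}$, so there are at most $C(1+n)$ such indices $l$.
Covering by sets of diameter $\kappa \sqrt{\eps}/2$, we conclude that every ball
of radius $\sqrt{10 d \eps}$ contains at most $C(1+n)$ good tokens.

Let $G$ be the set of pairs $(i,j)$ of good indices with $|z_{ij}|^2 \le 10 d$.
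Since $B$ is bi-stochastic and $\EB |z|^2 \le d$,
$$
\frac{7N}{10} \le \sum_{(i,j) \in G} B_{ij} \le
\sum_{(i,j) \in G} \frac{a_i^2 + a_j^2}{2} \le C (1+n) N \theta.
$$
Hence $\theta \ge 3 (2\pi)^{d/2} M^{-d}$ when $M$ is a sufficiently large
multiple of $(1+n)^{1/d}$. For this $M$, Proposition \ref{fejer} gives
$\delta \ge e^{-dM^2/2}$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}[Proof of Theorem \ref{thm2}]
By Proposition \ref{moments}, $|\Psi(F^k(X))| \le C$ for $k \le L$. Since
$Lh \ge 1/(2\eps)$, summing \eqref{growth} shows that $\EB \beta \le C \eps$ for
at least half of the layers $k < L$. By Proposition \ref{slow},
$$
h \eps \sum_{k<L} \delta_k \ge \frac14 \exp \left( -C(1+n)^{2/d} \right).
$$
On the other hand, by \eqref{parts} and Lemma \ref{rows}, if $h_0$ is small
enough then
$$
\int |x|^2 \, d(\mu_{k+1} - \mu_k) \le h \eps (d - \delta_k) +
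C h^2 \eps \delta_k \le h \eps \left( d - \frac{\delta_k}{2} \right).
$$
The heat flow increases the second moment by exactly $h \eps d$ per layer.
Therefore, the second moments $m$ of $\mu_0 * \gamma_{t_L}$ and $m'$ of $\mu_L$
satisfy $m - m' \ge \frac18 \exp(-C(1+n)^{2/d})$. Since $m \le R^2 + d$,
$$
W_2(\mu_L, \mu_0 * \gamma_{t_L}) \ge \sqrt{m} - \sqrt{m'} \ge
\frac{m - m'}{2 \sqrt{R^2 + d}},
$$
and the theorem follows after increasing $C$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor2} and \ref{cor3}}
\begin{proof}[Proof of Corollary \ref{cor2}]
Take $q = 2$ and $R = 2 + (\int |x|^2 \rho)^{1/2}$. By the law of large numbers,
$W_2(\mu_0,\rho) \to 0$ in probability. Convolution does not increase $W_2$, so
the stated convergence is equivalent to $\err(X) \to 0$ in probability. Moreover,
$X \in \Omega$ with probability tending to $1$. If $n$ is bounded along a
subsequence, then Theorem \ref{thm2} excludes convergence.

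Suppose that $n \to \infty$. Let $\sigma = e^{-2/\eps}$, and obtain $X'$ from $X$
by adding to each token an independent uniform point of the ball of radius
$\sigma$. By Proposition \ref{jacobian}, the maps $F^k$ with $k \le L$ are
$e^{1/\eps}$-Lipschitz. Since $e^{1/\eps} \sigma \to 0$, it suffices to show that
$\err(X') \to 0$ in probability.

The tokens $x_i'$ are independent, with a density
$\rho_\sigma \le C \sigma^{-d}$ that converges to $\rho$ in $L^1$. The set
$\{\rho_\sigma > 1/\eps\}$ has Lebesgue measure at most $\eps$, so its mass under
$\rho_\sigma$ tends to $0$. Consequently
$$
\int \rho_\sigma \log_+ \rho_\sigma \le \log(1/\eps) +
\frac{C}{\eps} \int_{\{\rho_\sigma > 1/\eps\}} \rho_\sigma = o(1/\eps).
$$
By Markov's inequality, we can choose $s \to \infty$ with $\eps s \to 0$ such
that $\prod_i \rho_\sigma(x_i') \le e^{Ns/2}$ with probability tending to $1$.
The probability that $X'$ lies outside $\Omega$, or in the exceptional set of
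Theorem \ref{thm1}, is then at most $o(1) + e^{-Ns/2}$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
Dividing the tokens by $\sqrt{t}$ gives the dynamics \eqref{layer} with
$\eps = 1/t$, $L = k$, $t_L = 1$, and $n = N t^{-d/2}$. The second moment of the
rescaled input tends to $0$ in probability, and hence so does
$W_2(\mu_0 * \gamma_1, \gamma_1)$. The rescaled input has joint density at most
$(M t^{d/2})^N$, where $M \ge 1$ bounds the density of one token. If
$n \to \infty$, apply Theorem \ref{thm1} with $q = 2$ and
$s = 1 + \log(M t^{d/2})$. Otherwise, apply Theorem \ref{thm2} along a
subsequence on which $n$ is bounded.
\end{proof}

\section{Proof of Proposition \ref{sharp}} \label{proofsharp}
\begin{proof}[Proof of Proposition \ref{sharp}]
It suffices to find an input for each of the two terms, and to use the one for
the larger term.

For the first term, take $Y = 0$. Since $0 \preceq B \preceq I$, we have
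$|F(X)| \le (1+h)|X|$. Let $\tau = \min\{1, \eps \log(1/\sigma)/4\}$, and choose
$k$ with $\tau/2 \le t_k \le \tau$. For small $\eps$,
$$
\int |x|^2 \, d\mu_k \le e^{2 t_k/\eps} \sigma^2 \le \sigma^{3/2} \le
\eps^{3/2} \le t_k/4.
$$
The second moment of $\mu_0 * \gamma_{t_k}$ is at least $t_k$. Hence
$\err(X) \ge t_k/4 \ge \tau/8$.

For the second term, we may assume that $N \le \eps^{-d-1}$, since otherwise
$n^{-q/(d+q)} \le \eps$ and the first input suffices. Let
$$
\lambda = \log(1/\eps), \quad \ell = A \sqrt{\eps \lambda}, \quad
r = A \lambda n^{1/(d+q)}, \quad \text{and} \quad
p = c_1 \lambda^{-q} n^{-q/(d+q)}.
$$
We choose first $A$ large, then $c_1$ small, and then $\eps$ small. Write
$x^{(1)}$ for the first coordinate of $x$. The number of points of
$\ell \mathbb{Z}^d \cap [2r,3r]^d$ with $x^{(1)} \in 10 \mathbb{Z} + [0,1]$ is at
least
$$
c (r/\ell)^d = c \lambda^{d/2} N n^{-q/(d+q)} \ge pN.
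$$
Place $\lfloor pN \rfloor$ of the $y_i$ at distinct such points, and call the
corresponding tokens far. Place the remaining $y_i$ at the origin. Then
$Y \in \Omega$, since $p (3 \sqrt{d} r)^q \le 1$. Also
$pN \ge c_1 \lambda^{-q} \eps^{-d/2} \ge 1$, so there are at least $pN/2$ far
tokens.

First we show that no token crosses the hyperplane $x^{(1)} = r$. The function
$\phi(x) = 1/\cosh(x^{(1)} - r)$ satisfies
$\|\nabla^2 \phi(y)\| \le e^{|x-y|} \phi(x)$ for all $x$ and $y$. Using Lemma
\ref{basic}(b) for distances at most $1$, and Lemma \ref{basic}(a) for larger
distances, we have at every layer
$$
\sum_j B_{ij} |x_i - x_j|^2 e^{|x_i - x_j|} \le
2e \eps \log N + C N e^{-1/(4\eps)} \le C \eps \lambda.
$$
By \eqref{parts}, Taylor's theorem, and Lemma \ref{basic}(b), each layer
therefore multiplies $\sum_i \phi(x_i)$ by at most $1 + C h \eps \lambda$, where
$C$ does not depend on $A$. Thus, up to layer $L$,
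$$
\sum_i \phi(x_i) \le 2 N e^{1-r} e^{C\lambda} < \frac12
$$
if $A$ is large. No token comes within distance $1$ of the hyperplane, and since
a layer moves a token by at most $1$, no token crosses it.

Next we show that the far tokens hardly move. As long as every far token is
within $\ell/4$ of its point $y_i$, each of them is at distance at least $\ell/2$
from all other tokens. Lemma \ref{basic}(a) then gives
$|v_i| \le N e^{-A^2 \lambda/8} \le \eps^2$ for far tokens. By induction, up to
layer $L$ they remain within $\sigma + L h \eps^2 \le 2\eps \le \ell/4$ of their
points $y_i$.

It follows that the set
$\{x : x^{(1)} \ge 2r, \ x^{(1)} \in 10\mathbb{Z} + [4,7]\}$ is at distance at
least $2$ from the support of $\mu_L$. Since $1/2 \le t_L \le 1$, a Gaussian of
covariance $t_L I$ centered at a far token gives this set mass at least $c$.
Therefore $\mu_0 * \gamma_{t_L}$ gives it mass at least $cp$, and
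$\err(X) \ge cp$, which completes the proof.
\end{proof}

\end{document}
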